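# Penalized Gaussian Likelihood Below the Quadratic Degree Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

Degree-based guarantees for recovering a Gaussian graphical model by penalized likelihood require at least order $d^2\log p$ samples, where $p$ is the number of nodes and $d$ is the maximum degree. The corresponding term for nodewise regression is $d\log p$. This paper determines the true dependence on $d$ for arbitrary graphs and edge magnitudes and almost all edge signs. We assume only that the precision matrix typically stays positive definite when its partial correlations are multiplied by an absolute constant. If the nonzero partial correlations have magnitudes in $[\theta_{\min},\theta_{\max}]$, the sample complexity of the SCAD- or MCP-penalized likelihood is

$$
n\asymp\frac{\log p}{\theta_{\min}^2}+\frac{d\,\min\{1,\theta_{\max}\sqrt{\log p}\}}{\theta_{\min}} .
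$$

For $\theta_{\min}\asymp d^{-1/2}$, this is $d\log p$ when all edges are comparable and $d\log p+d^{3/2}$ when strong edges are allowed. We also show that the ordinary graphical Lasso recovers every graph of degree $d\ge\log p$ from $O(d\log^2p)$ samples when the magnitudes are a small multiple of $(d\log p)^{-1/2}$. No incoherence condition or $\ell_\infty$ bound on the inverse Hessian is assumed.

## 1 Introduction

A Gaussian graphical model encodes conditional independence in the zeros of a precision matrix. The usual way to learn it is to maximize the Gaussian likelihood with a sparsity penalty, either the Lasso (Yuan and Lin, 2007; Friedman et al., 2008) or a folded concave penalty such as SCAD (Fan and Li, 2001) or MCP (Zhang, 2010).

Guarantees for these estimators are of two kinds. The first kind needs more samples than there are edges (Rothman et al., 2008; Lam and Fan, 2009). The second allows far more edges than samples, but needs at least order $(d^2+\theta_{\min}^{-2})\log p$ samples (Ravikumar et al., 2011; Fan et al., 2014; Loh and Wainwright, 2017; Gan et al., 2019). Nodewise regression needs only order $(d+\theta_{\min}^{-2})\log p$ (Meinshausen and Bühlmann, 2006; Wainwright, 2009). Ravikumar et al. (2011) drew attention to this gap and asked for converse results for the likelihood approach. To our knowledge, it has remained open whether the factor $d^2$ belongs to the estimators or to their analysis.

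We answer this question in the random sign model familiar from sparse regression (Tropp, 2008; Candès and Plan, 2009). The graph and the edge magnitudes are deterministic, and only the signs are random. For folded concave penalties we obtain matching upper and lower bounds. The term $d^2\log p$ is not needed. It is replaced by a bias term that is negligible for comparable edges and can be as large as $d/\theta_{\min}$ otherwise.

The proof expands the solution of the likelihood equations in a power series. Its terms are matrix products with many nested projections onto the edge set. Each projection can increase the spectral norm by a factor of order $\sqrt d$, so deterministic bounds on the series diverge. However, the signs and the centered Wishart noise have nonnegative mixed moments. Erasing the projections can therefore only increase even moments, and the products that remain are easy to bound.

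Section 2 sets up the model and reviews existing guarantees. Section 3 defines the estimator, and Section 4 states and illustrates the results. Section 5 compares them with other approaches, and Section 6 concludes. All proofs are in the appendices.

## 2 Background

### 2.1 Gaussian Graphical Models

Let $G$ be an undirected graph on $\{1,\dots,p\}$ with maximum degree $d\ge1$. Let $\mathcal N_i$ consist of $i$ and its neighbors. The *mask* $P$ acts on $p\times p$ matrices by keeping the entries $(i,j)$ with $j\in\mathcal N_i$ and setting the others to zero. We observe $n$ independent samples from $N(0,\Sigma)$, where $\Theta=\Sigma^{-1}$ has graph $G$. They form the rows of $X$, and $S=X^\top X/n$.

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$ for the spectral, Frobenius and entrywise maximum norms, and $|M|_{\rm off}=\max_{i\ne j}|M_{ij}|$. For a random matrix or scalar, $\|M\|_{L^r}=(\mathbb E\|M\|^r)^{1/r}$. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change between lines, and $p$ exceeds an absolute constant.

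### 2.2 Randomly Signed Models

Each edge $e$ carries a deterministic magnitude $a_e\in[\theta_{\min},\theta_{\max}]$ and a sign $\sigma_e$. The signs are independent and uniform on $\{-1,1\}$. Set

$$
\Theta=I-A,\qquad A_{ij}=A_{ji}=\sigma_ea_e\ \text{ for each edge } e=\{i,j\},
$$

with all other entries of $A$ zero. The entries of $A$ are the partial correlations. The unit diagonal is a normalization, and the diagonal is estimated like any other entry.

Probabilities refer to signs and data jointly, and the event $\Theta\not\succ0$ counts as a failure. If a statement holds with probability $1-p^{-2}$, then for all but a fraction $1/p$ of the sign patterns it holds with probability at least $1-1/p$ over the data.

### 2.3 Existing Guarantees for Penalized Likelihood

Let $\mathcal S$ be the support of $\Theta$, including the diagonal. The analysis of Ravikumar et al. (2011) depends on the $\ell_\infty$ operator norms $\kappa_\Sigma$ of $\Sigma$ and $\kappa_\Gamma$ of $[(\Sigma\otimes\Sigma)_{\mathcal S\mathcal S}]^{-1}$. It assumes incoherence and at least order $(\kappa_\Sigma\kappa_\Gamma d)^2\log p$ samples. Loh and Wainwright (2017) remove incoherence by using nonconvex penalties, but keep the factor $d^2$.

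It is customary to treat $\kappa_\Sigma$ and $\kappa_\Gamma$ as constants. The next lemma shows that the question of $d$ versus $d^2$ does not arise under that convention.

**Lemma 1.** *Whenever $\Theta\succ0$, we have $d\,\theta_{\min}\le\kappa_\Sigma\kappa_\Gamma$.*

Bounded norms thus force $\theta_{\min}^{-2}\gtrsim d^2$, and the degree term is absorbed by the signal term. The gap matters when $d^{-1}\ll\theta_{\min}\lesssim d^{-1/2}$. In that range $\kappa_\Sigma\kappa_\Gamma$ necessarily diverges, so a different argument is needed.

## 3 Estimator

We study

$$
\widehat\Theta_\lambda=\operatorname*{arg\,min}_{0\prec K\preceq2I}\ \operatorname{tr}(SK)-\log\det K+\sum_{i\ne j}\rho_\lambda(K_{ij}),\qquad\lambda>0. \tag{1}
$$

The penalty is even and continuous, with $\rho_\lambda(0)=0$. On $(0,\infty)$ it is differentiable, nondecreasing and concave, with $\rho_\lambda'(0+)=\lambda$. We require $\rho_\lambda(t)+t^2/10$ to be convex.

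The choice $\rho_\lambda(t)=\lambda|t|$ gives the graphical Lasso. We call the penalty *folded concave with parameter $\nu\ge1$* if $\rho_\lambda'(t)=0$ for $t\ge\nu\lambda$. Examples are MCP with $\nu\ge5$ and SCAD with $\nu\ge6$.

The spectral constraint is due to Loh and Wainwright (2017). On the feasible set, $-\log\det K-\|K\|_F^2/8$ is convex. Hence (1) is strictly convex and has a unique solution. A positive definite $K$ with $\|K\|<2$ is that solution if and only if $W=K^{-1}$ satisfies $W_{ii}=S_{ii}$ and, for $i\neq j$,

$$
W_{ij}-S_{ij}=\rho_\lambda'(K_{ij})\ \text{ if }K_{ij}\ne0,\qquad|W_{ij}-S_{ij}|\le\lambda\ \text{ if }K_{ij}=0. \tag{2}
$$

## 4 Theoretical Results

Define

$$
\gamma=\|A\|_{L^{\log p}},\qquad\mu=\min\{1,\theta_{\max}\sqrt{\log p}\},\qquad\epsilon=\sqrt{(d+\log p)/n}.
$$

Every row of $A$ has Euclidean norm at most $\|A\|$, so $\sqrt d\,\theta_{\min}\le\gamma$.

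**Assumption 1 (Positive definiteness with a margin).** $\gamma\le c_0$, where $c_0\le1/10$ is the absolute constant fixed in Appendix A.

The next lemma explains the name and gives an explicit sufficient condition.

**Lemma 2.** *If $I-LA\succ0$ with probability at least $1-1/p$ for some $L>0$, then $\gamma\le C/L$. Moreover,*

$$
\gamma\le C\Big\{\max_i\Big(\sum_{e\ni i}a_e^2\Big)^{1/2}+\theta_{\max}\sqrt{\log p}\Big\}.
$$

Up to a constant factor in the magnitudes, Assumption 1 therefore asks only that the model be well defined with high probability.

Our first theorem concerns the likelihood equations on the true graph, with an optional shrinkage term $B$. The case $B=0$ is the oracle maximum likelihood estimator.

**Theorem 3 (Likelihood equations).** *Suppose that Assumption 1 holds and $\epsilon\le c_0$. Let $B$ be defined like $A$, with the same signs and with deterministic magnitudes $0\le b_e\le\tau a_e$, where $0\le\tau\le1$. Put*

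$$
\xi=\sqrt{\frac{\log p}{n}}+\frac{\mu d}{n}+\tau\mu(\gamma+\epsilon+\mu).
$$

*With probability at least $1-p^{-2}$, there is a matrix $K\succ0$ with $PK=K$, $\|K\|<2$ and $P(K^{-1})=PS-B$. It satisfies*

$$
\|K-\Theta\|\le C(\epsilon+\tau\gamma),\qquad|K-\Theta-B|_{\rm off}+|K^{-1}-S+B|_{\rm off}\le C\xi .
$$

**Theorem 4 (Graph recovery).** *Suppose that Assumption 1 holds. In either of the following cases, $\widehat\Theta_\lambda$ has the same graph and edge signs as $\Theta$ with probability at least $1-p^{-2}$.*

*(i) The penalty is folded concave with parameter $\nu$, and*

$$
C\Big(\sqrt{\frac{\log p}{n}}+\frac{\mu d}{n}\Big)\le\lambda\le\frac{\theta_{\min}}{2\nu}.
$$

*In this case $\widehat\Theta_\lambda$ also equals the oracle maximum likelihood estimator.*

*(ii) The penalty is the Lasso, $\mu(\gamma+\mu)\le c\,\theta_{\min}$, and $C\sqrt{\log p/n}\le\lambda\le\theta_{\min}/2$. In this case the spectral constraint in (1) may be dropped.*

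The interval in (i) is nonempty once $n$ exceeds a constant depending on $\nu$ times

$$
n^\star=\frac{\log p}{\theta_{\min}^2}+\frac{\mu d}{\theta_{\min}}. \tag{3}
$$

Both terms are necessary. Let $\mathcal M$ be the class of randomly signed models on $p$ nodes that satisfy Assumption 1, have degree at most $d$, and have magnitudes in $[\theta_{\min},\theta_{\max}]$.

**Theorem 5 (Converse).** *Fix a folded concave penalty with parameter $\nu$. There are $c,p_0>0$ depending only on $\nu$ such that the following holds whenever $p\ge p_0$, $d\le\sqrt p$ and $\theta_{\min}\le c/\sqrt d$.*

*(i) If $n<\log p/(2\theta_{\min}^2)$, every graph estimator errs with probability at least $1/2$ on some model in $\mathcal M$.*

*(ii) If $\log p/(2\theta_{\min}^2)\le n\le c\,\mu d/\theta_{\min}$, there is a model in $\mathcal M$ for which, with probability at least $3/4$, the graph of $\widehat\Theta_\lambda$ is wrong for every $\lambda>0$ simultaneously.*

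Up to its constant, the condition on $\theta_{\min}$ is needed for a node of degree $d$ to exist at all. Part (ii) covers every rule for choosing $\lambda$, including one that knows the true graph.

### 4.1 Illustration of the Assumption and the Rates

Throughout this subsection, $\log p\le d\le\sqrt p$.

**Comparable edges.** Suppose that $\theta_{\max}\le c/\sqrt d$. By Lemma 2, Assumption 1 holds for every graph. Also $\mu d\le\sqrt{d\log p}\le\log p/\theta_{\min}$, so $n^\star\asymp\theta_{\min}^{-2}\log p$. This is optimal among all estimators. For magnitudes of order $d^{-1/2}$ it equals $d\log p$.

**Strong and weak edges together.** Suppose that $\theta_{\min}\asymp d^{-1/2}$ and $\theta_{\max}\ge(\log p)^{-1/2}$. Then $\mu=1$ and $n^\star\asymp d\log p+d^{3/2}$.

The extra cost appears on the complete bipartite graph $K_{2,d}$. When its two hubs are correlated, each common neighbor adds a bias of order $1/n$ to their fitted covariance. These biases accumulate, as in the incidental parameter problem of Neyman and Scott (1948), and produce a false edge.

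**The graphical Lasso.** Suppose that all magnitudes equal $\theta\le c/\sqrt{d\log p}$. Lemma 2 gives $\mu(\gamma+\mu)\le C\theta^2\sqrt{d\log p}$. Theorem 4(ii) then applies to every graph, with the optimal sample size $n\asymp\theta^{-2}\log p$. At the largest allowed $\theta$, this is $d\log^2p$.

**Exceptional signs.** Theorem 4(i) cannot hold for all sign patterns. Give $K_{2,d}$ positive signs and equal magnitudes of order $d^{-1/2}$, and add a separate edge that is weaker by a constant factor. Lemma 9 below shows failure at $n=cd^{3/2}$ when $d\gg\log^2p$. Almost all other signings of the same weighted graph need only order $d\log p$ samples.

## 5 Comparison to Other Approaches

When the magnitudes are of order $d^{-1/2}$, Lemma 1 shows that the requirement of Ravikumar et al. (2011) is at least of order $d^3\log p$. Even if the $\ell_\infty$ norms are ignored, the degree-based guarantees cited in Section 1 require $d^2\log p$. Theorem 4(i) gives $d\log p$. In general $2d/\theta_{\min}\le d^2+\theta_{\min}^{-2}$, so (3) is never of larger order than the earlier rate. The earlier results hold for deterministic signs and non-Gaussian data, so their hypotheses and ours are not nested.

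Nodewise regression with a folded concave penalty needs order $(d+\theta_{\min}^{-2})\log p$ samples on well-conditioned models (Zhang, 2010). By Theorems 4 and 5, the joint likelihood matches this over $\mathcal M$ exactly when $\mu d\,\theta_{\min}\lesssim\log p$. Otherwise it is worse, by a factor of order at most $\sqrt d/\log p$.

Several ingredients of the proofs are borrowed. Checking optimality at a solution restricted to the true graph is the witness method of Wainwright (2009) and Ravikumar et al. (2011). Termwise comparison of even trace moments is standard in random matrix theory (for example, Bandeira and van Handel, 2016). Decoupling was applied to masked sample covariances by Levina and Vershynin (2012). What we add is the use of moment comparison to remove nested masks from the solution of a nonlinear equation, jointly in the model and the data.

## 6 Summary

For almost all signs, the sample complexity of folded concave penalized likelihood is (3). The quadratic degree term in earlier guarantees is unnecessary, but a smaller cost relative to nodewise regression is real.

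Three questions remain. We do not know whether the small constant in Assumption 1 can be replaced by any number below one. We have not proved that the extra condition for the graphical Lasso is necessary. Finally, the moment comparison uses Gaussian data, and other distributions need a further argument.

## Appendix A. Proof of Theorem 3

We use four published facts.

- **(F1)** Let $R=\sum_e\sigma_ex_e$ in a normed space. Then $\|R\|_{L^r}\le\sqrt{(r-1)/(s-1)}\,\|R\|_{L^s}$ for $r\ge s>1$, and $\Pr(\|R\|>2t)\le4\Pr(\|R\|>t)^2$. Multiplying the $x_e$ by constants in $[0,1]$ does not increase $\|R\|_{L^r}$. This last statement holds for any independent symmetric multipliers (Kahane, 1985; Kwapień and Woyczyński, 1992).
- **(F2)** For a standard Gaussian vector $g$, a locally Lipschitz $f$ of polynomial growth, and $r\ge2$, we have $\|f(g)-\mathbb Ef(g)\|_{L^r}\le C\sqrt r\,\|\nabla f(g)\|_{L^r}$ (Pisier, 1986).
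- **(F3)** Consider a $p\times p$ matrix whose entries are $h_{ij}$ times independent standard Gaussians or signs, possibly subject to symmetry. Its $L^r$ norm is at most $C(v+\max|h_{ij}|\sqrt{r+\log p})$, where $v$ is the largest Euclidean norm of a row or column of $(h_{ij})$ (Bandeira and van Handel, 2016).
- **(F4)** An $n\times k$ standard Gaussian matrix $Z$ satisfies $\|Z^\top Z/n-I\|\le C\{\sqrt{(k+t)/n}+(k+t)/n\}$ with probability at least $1-2e^{-t}$ (Vershynin, 2018).

Put

$$
m=\lceil4\log p\rceil,\qquad\eta=\epsilon+\tau\gamma,\qquad\delta=\gamma+\epsilon+\min\{\mu,c_0\},
$$

so that $\eta\le\delta\le3c_0$. Until $c_0$ is fixed below, the constants $C$ do not depend on it.

**The series.** Write $X=Z\Sigma^{1/2}$, where $Z$ is a standard Gaussian matrix independent of the signs. Let $N=Z^\top Z/n-I$. Let $\alpha_s=4^{-s}\binom{2s}{s}$ be the Taylor coefficients of $(1-x)^{-1/2}$, and define

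$$
F_k=\sum_{s+t=k-1}\alpha_s\alpha_t\,P(A^sNA^t),\qquad k\ge1.
$$

The weights $\alpha_s\alpha_t$ sum to one for each $k$. If $\|A\|<1$, then $P(S-\Sigma)=\sum_{k\geq1}F_k$.

For $K=I-A-Y$, the equation $P(K^{-1})=PS-B$ formally reads

$$
Y=\sum_{k\ge1}F_k-B-P\sum_{j\ge2}\{(A+Y)^j-A^j\}.
$$

Give $A$ and $B$ degree one, and give $F_k$ and $Y_k$ degree $k$. Define recursively

$$
Y_1=F_1-B,\qquad Y_k=F_k-PQ_k\quad(k\ge2). \tag{4}
$$

Here $Q_k$ is the sum of all ordered products of total degree $k$ that have at least two factors, each factor being $A$ or some $Y_j$, and not all factors being $A$. Set $Q_1=0$. These matrices are symmetric, and $PY_k=Y_k$. They are polynomials in the signs and in $N$, so they are defined for every sign pattern.

Call $A,B,F_1,F_2,\dots$ *letters*. A *masked word* is an expression built from letters by multiplication and by applications of $P$. Its degree is the sum of the degrees of its letters. For a masked word $w$, let $\bar w$ be the plain product of its letters in the same order. The mask inside the definition of each $F_k$ is retained in $\bar w$.

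**Lemma 6 (Removing masks).** *For every masked word $w$, integer $q\ge1$ and pair $i,j$,*

$$
\mathbb E\operatorname{tr}[(ww^\top)^q]\le\mathbb E\operatorname{tr}[(\bar w\bar w^\top)^q],\qquad\mathbb E\,w_{ij}^{2q}\le\mathbb E\,\bar w_{ij}^{2q}.
$$

*The right-hand sides do not decrease if some of the signs are replaced by independent standard Gaussians.*

**Lemma 7 (Noise).** *Let $U,V$ be deterministic matrices of norm at most one, and let $x,y$ be deterministic unit vectors. The following bounds hold in $L^{4m}$:*

- *(a) $\max_{l,l'}\|(UNV)_{\mathcal N_l,\mathcal N_{l'}}\|$ is at most $C\epsilon$;*
- *(b) $\max_l\|(ZV)_{\cdot,\mathcal N_l}\|$ is at most $C\sqrt n$;*
- *(c) $\|P(UNV)\|$ is at most $C\epsilon$;*
- *(d) $|x^\top P(UNV)y|$ is at most $C\sqrt{\log p/n}$.*

These two lemmas give the following bounds on the series.

**Lemma 8 (Terms of the series).** *For $k\le m$, $q=\lceil m/k\rceil$ and $i\ne j$,*

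$$
\|Y_k\|_{L^{2q}}+\|Q_k\|_{L^{2q}}\le C^k\eta\,\delta^{k-1},\qquad\|(Q_k)_{ij}\|_{L^{2q}}\le c_0^{-1}C^k\xi\,\delta^{\max\{k-3,0\}}.
$$

**A good event.** A random variable exceeds $e^k$ times its $L^{2q}$ norm with probability at most $e^{-2qk}\le p^{-8}$. By (F1), $\|A\|_{L^{4m}}\le C\gamma$. Also $\mathbb E\|N\|_F^2\le2p^2/n$. Combine these facts with Lemma 8, with (F4) for pairs of variables, and with a union bound. For an absolute constant $C_1$ and small enough $c_0$, the following hold together with probability at least $1-p^{-2}$:

$$
\|A\|\le C_1\delta,\qquad\|N\|_F\le p^3/\sqrt n,\qquad\|S-\Sigma\|_{\max}\le C_1\sqrt{\log p/n},
$$

$$
\|Y_k\|\le C_1^k\eta\delta^{k-1},\qquad|Q_k|_{\rm off}\le c_0^{-1}C_1^k\xi\delta^{\max\{k-3,0\}}\qquad(k\le m).
$$

Let $Y=\sum_{k\le m}Y_k$ and $Q=\sum_{k\le m}Q_k$. Now fix $c_0$ so small that $4C_1\delta\le1/e$ and that $\|A\|+\|Y\|\le1/4$ on this event. Summing geometric series gives

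$$
\|Y\|\le C\eta,\qquad|Q|_{\rm off}\le C\xi. \tag{5}
$$

**An approximate solution.** Set $K_0=I-A-Y$. Expanding the Neumann series gives

$$
K_0^{-1}-\Sigma=Y+Q+T,
$$

where $T$ collects the products of total degree greater than $m$ that contain some $Y_j$. There are at most $4^k$ such products of degree $k$, and each has norm at most $C_1^k\eta\delta^{k-1}$. The expansion therefore converges absolutely, and $\|T\|\le C\eta\delta e^{-m}$.

We have $\epsilon\le\sqrt{2p/n}$ and $\gamma\le\min\{1,d\theta_{\max}\}\le p\mu$, so $\eta\delta\le Cp\xi$. The tail $T'=\sum_{k>m}F_k$ satisfies $\|T'\|_F\le2e^{-m}\|N\|_F$. Since $e^{-m}\le p^{-4}$,

$$
\|T\|_F+\|T'\|_F\le C\min\{\eta,\xi\}/p. \tag{6}
$$

By (4), $Y=P(S-\Sigma)-T'-B-PQ$. Consequently

$$
\begin{aligned}
K_0-\Theta-B&=-P(S-\Sigma)+PQ+T',\\
K_0^{-1}-S+B&=(\mathrm{Id}-P)(Q-S+\Sigma)+T-T'.
\end{aligned} \tag{7}
$$

By (5) and (6), $K_0$ satisfies the error bounds in the theorem. Moreover, the residual $R=P(K_0^{-1})-PS+B$ equals $P(T-T')$, so $\|R\|_F$ obeys the bound in (6).

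**An exact solution.** Consider $f(K)=\operatorname{tr}\{(S-B)K\}-\log\det K$ on the symmetric matrices with $PK=K$. Its gradient at $K_0$ is $-R$. In the Frobenius ball of radius $1/2$ about $K_0$, all eigenvalues lie in $[1/4,7/4]$. On that ball,

$$
f(K)-f(K_0)\ge\tfrac18\|K-K_0\|_F^2-\|R\|_F\|K-K_0\|_F.
$$

The minimizer $K$ over the ball is thus within $8\|R\|_F<1/2$ of $K_0$. It is an interior point, so $P(K^{-1})=PS-B$. Inversion is Lipschitz on the ball, so the bounds for $K_0$ carry over to $K$. ∎

## Appendix B. Proof of Theorem 4

In both cases $\lambda\ge2\sqrt{\log p/n}$. Hence

$$
\epsilon^2\le2d\log p/n\le d\lambda^2\le(\lambda/\theta_{\min})^2\gamma^2. \tag{8}
$$

In particular $\epsilon\le c_0$, and Theorem 3 applies.

**(i)** Take $B=0$ and $\tau=0$. If the constant in the lower bound on $\lambda$ is large enough, both entrywise errors in Theorem 3 are at most $\lambda/2$. On each edge, $K$ then has the correct sign and magnitude at least $\theta_{\min}/2\ge\nu\lambda$, so the derivative of the penalty vanishes. On each non-edge, $|(K^{-1}-S)_{ij}|\le\lambda/2$. Thus (2) holds and $\widehat\Theta_\lambda=K$.

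**(ii)** Take $b_e=\lambda$ and $\tau=\lambda/\theta_{\min}$. By (8), $\epsilon\le\tau\gamma$. Therefore

$$
\xi\le\sqrt{\log p/n}+3\tau\mu(\gamma+\mu)\le\sqrt{\log p/n}+3c\lambda.
$$

For suitable constants, both entrywise errors are again at most $\lambda/2$. On an edge $e$, the entry $K_e$ is within $\lambda/2$ of $-\sigma_e(a_e-\lambda)$, so its sign is $-\sigma_e$. Hence $(K^{-1}-S)_e=-\lambda\sigma_e=\lambda\operatorname{sign}(K_e)$. On non-edges, $|(K^{-1}-S)_{ij}|\le\lambda/2$. Thus (2) holds, and these are also the optimality conditions without the spectral constraint. ∎

## Appendix C. Proof of Theorem 5

Write $\theta=\theta_{\min}$.

**(i)** We use the standard Fano argument (compare Wang et al., 2010). Consider the $\binom p2$ graphs with a single edge of magnitude $\theta$, and reveal the sign. Each distribution has Kullback–Leibler divergence at most $\theta^2$ from $N(0,I)$. The average success probability is therefore at most $(n\theta^2+\log2)/\log\binom p2\le1/2$.

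**(ii)** The main step holds for fixed signs.

**Lemma 9 (Two hubs).** *There are an absolute constant $c_2>0$ and a constant $M\ge1$ depending only on $\nu$ with the following property. Fix signs such that $\|A\|\le1/10$. Suppose that $d\ge8$ and $\theta\sqrt d\le c_2$. Suppose that one component of $G$ is a single edge of magnitude $\theta$, and another is $K_{2,d}$, with hubs $u,v$ and all magnitudes at least $M\theta$. Let $\omega=\sum_zA_{uz}A_{vz}$. If*

$$
\frac{\log p}{2\theta^2}\le n\le\frac{c_2|\omega|d}{\theta},
$$

*then with probability at least $1-C/\log p$, no $\lambda>0$ makes the graph of $\widehat\Theta_\lambda$ equal to $G$.*

Put $c_1=c_0/4$, and require $c\le\min\{c_2,c_1/M\}$. The assumed range of $n$ implies $\mu d\theta\ge\log p/(2c)$. It follows that $d\ge8$ and $d\theta\theta_{\max}\ge M$. Since $d\theta^2\le1$, we obtain $\theta_{\max}\ge M\theta$ and $d\theta_{\max}^2\ge1$.

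Let $a=\min\{\theta_{\max},c_1\}$ and $k=\lfloor c_1^2/a^2\rfloor$. Then $a\ge M\theta$, $1\le k\le d$, and $c_1^2/2\le ka^2\le c_1^2$. In $K_{2,d}$, give magnitude $a$ to both edges at $k$ of the common neighbors, and magnitude $M\theta$ to all other edges.

Let $G$ consist of $\lfloor\sqrt p/2\rfloor$ copies of this graph, one separate edge of magnitude $\theta$, and isolated nodes. For every sign pattern,

$$
\|A\|\le(2ka^2+2dM^2\theta^2)^{1/2}\le2c_1,
$$

so the model belongs to $\mathcal M$.

In each copy, $\omega$ is $a^2$ times a sum of $k$ independent signs, plus an independent symmetric variable. A sum of $k$ signs is at least $t\sqrt k$ with probability at least $C^{-1}e^{-Ct^2}$ for $0\le t\le\sqrt k$ (Montgomery-Smith, 1990). Take $t=\min\{\sqrt k,c'\sqrt{\log p}\}$ with a small absolute constant $c'$. With probability at least $C^{-1}p^{-1/4}$, a given copy then has

$$
\omega\ge a^2t\sqrt k\ge c_3\mu,
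$$

where $c_3>0$ is absolute. The copies are independent, so some copy has this property with probability tending to one as $p\to\infty$. Require also $c\le c_2c_3$, condition on the signs, and apply Lemma 9 to that copy. ∎

## Appendix D. Proofs of Lemmas

### D.1 Proof of Lemma 1

Let $i$ have degree $d$, and put $H=e_ie_i^\top\Theta$. This matrix is supported on $\mathcal S$, and $\Sigma H\Sigma=\Sigma e_ie_i^\top$. Hence

$$
\operatorname{vec}(H)_{\mathcal S}=[(\Sigma\otimes\Sigma)_{\mathcal S\mathcal S}]^{-1}\operatorname{vec}(\Sigma e_ie_i^\top)_{\mathcal S}.
$$

The inverse is symmetric, so its $\ell_1$ operator norm is $\kappa_\Gamma$. Taking $\ell_1$ norms gives $d\theta_{\min}\le\sum_j|\Theta_{ij}|\le\kappa_\Gamma\kappa_\Sigma$. ∎

### D.2 Proof of Lemma 2

The second bound is (F3). For the first, $A$ and $-A$ have the same law, so $\Pr(\|A\|>1/L)\le2/p$. Put $r=\log p$. Iterating the tail inequality in (F1) gives

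$$
\Pr(\|A\|>2^j/L)\le(8/p)^{2^j}\le e^{-2^{j-1}r}
$$

for $p\ge64$. Therefore $\mathbb E(L\|A\|)^r\le1+\sum_{j\ge0}(2^{j+1}e^{-2^{j-1}})^r\le C^r$. ∎

### D.3 Proof of Lemma 6

Regard the $\sigma_e$ and $N_{ij}$ as formal variables. Write $f\preccurlyeq g$ if both $f$ and $g-f$ are polynomials with nonnegative coefficients. This relation is preserved by sums and products.

The entries of every letter have nonnegative coefficients, and $P$ either keeps an entry or replaces it by zero. Induction on the construction of $w$ gives $w_{ij}\preccurlyeq\bar w_{ij}$. Hence $w_{ij}^{2q}\preccurlyeq\bar w_{ij}^{2q}$ and $\operatorname{tr}[(ww^\top)^q]\preccurlyeq\operatorname{tr}[(\bar w\bar w^\top)^q]$.

It remains to check that every monomial has nonnegative expectation. The signs are independent of $N$, and a product of signs has expectation zero or one. Also,

$$
N_{ij}=\frac1n\sum_{l=1}^n(Z_{li}Z_{lj}-\mathbb EZ_{li}Z_{lj}).
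$$

By Wick's formula, the expectation of a product of such centered pairs is a sum over the pairings that match no pair with itself. Each term is a product of covariances, and each covariance is zero or one.

Finally, every moment of a standard Gaussian is at least the corresponding moment of a sign. This proves the last assertion. ∎

### D.4 Proof of Lemma 7

Recall that $n\ge d+\log p$ and $4m\le20\log p$. Each norm in (a) is at most the norm of the compression of $N$ to a fixed subspace of dimension at most $2d+2$. Each norm in (b) is at most the norm of $Z$ on a fixed subspace of dimension at most $d+1$. Both claims follow from (F4), a union bound, and integration of the tail.

For (c) and (d), let $\phi$ be a seminorm and let $Z'$ be an independent copy of $Z$. Rotating the pair $(Z,Z')$ by $\pi/4$ shows that $Z^\top Z-Z'^\top Z'$ has the law of $Z'^\top Z+Z^\top Z'$. By Jensen's inequality,

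$$
\|\phi(P(UNV))\|_{L^{4m}}\le\frac2n\|\phi(P(UZ'^\top ZV))\|_{L^{4m}}.
$$

Condition on $Z$, and let $\zeta$ be the maximum in (b). The matrix $P(UZ'^\top ZV)$ is centered Gaussian. Its inner product with a matrix $H$ has variance

$$
\|ZV(PH)^\top U\|_F^2\le\zeta^2\|PH\|_F^2,
$$

because column $l$ of $(PH)^\top$ is supported on $\mathcal N_l$.

Its covariance is therefore dominated by that of $\zeta P\Gamma$, where $\Gamma$ has independent standard Gaussian entries. Adding an independent centered Gaussian matrix cannot decrease the expectation of a convex function. Together with (b), this gives

$$
\|\phi(P(UNV))\|_{L^{4m}}\le Cn^{-1/2}\|\phi(P\Gamma)\|_{L^{4m}}.
$$

Now (c) follows from (F3). Claim (d) follows because $x^\top(P\Gamma)y$ is Gaussian with variance at most one. ∎

### D.5 Proof of Lemma 8

**Counting words.** Expanding (4) writes $Y_k$ and $Q_k$ as signed sums of masked words of degree $k$. Every word contains a letter other than $A$. The number of words is at most the coefficient of $t^k$ in the power series defined by

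$$
y=\frac{2t}{1-t}+\frac{(t+y)^2}{1-t-y},\qquad y(0)=0.
$$

By the implicit function theorem, this series converges near zero. Hence there are at most $C^k$ words, and it suffices to bound one word $w$.

Since $m\le qk\le2m$, Hölder's inequality bounds the $L^{2q}$ norm of a product of $k$ random factors by the product of their $L^{4m}$ norms. We use this repeatedly.

**Spectral norm.** By (F1), $\|A\|_{L^{4m}}\le C\gamma$ and $\|B\|_{L^{4m}}\le C\tau\gamma$. Applying Lemma 7(c) conditionally on $A$ gives $\|F_j\|\le\|A\|^{j-1}\zeta_j$ with $\|\zeta_j\|_{L^{4m}}\le C\epsilon$.

Thus $\|\bar w\|$ is bounded by a product of $k$ factors. If $w$ has $f$ letters of type $F$ and $b$ letters $B$, then

$$
\|\bar w\|_{L^{2q}}\le C^k\epsilon^f\tau^b\gamma^{k-f}\le C^k\eta\delta^{k-1}. \tag{9}
$$

Lemma 6 gives $\|w\|_{L^{2q}}\le p^{1/(2q)}\|\bar w\|_{L^{2q}}$, and $p^{1/(2q)}\le e^k$. This proves the first claim.

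**Entries.** Let $k\ge2$ and $i\ne j$. By Lemma 6, it suffices to bound $\bar w_{ij}$. Note that

$$
\sqrt{\log p/n}+\mu\epsilon^2+\tau\mu\delta\le2\xi. \tag{10}
$$

*Case 1: $f=1$ and $b=0$.* Lemma 7(d), applied conditionally on $A$, gives the bound $C^k\gamma^{k-1}\sqrt{\log p/n}$.

*Case 2: $f\ge2$ or $b\ge1$, and $\mu>c_0$.* The middle expression in (9) is at most $C^k(\epsilon^2+\tau\delta)\delta^{k-2}$. Multiply by $\mu/c_0>1$ and use (10).

*Case 3: $f\ge2$ or $b\ge1$, and $\mu\le c_0$.* Here $\mu=\theta_{\max}\sqrt{\log p}\le\delta$. By Lemma 6, we may replace the signs of the edges at $i$ by a standard Gaussian vector $g$.

The norm of the new matrix $A$ is at most the old norm plus the Euclidean norm of the new row $i$. By (F2), the latter has $L^{4m}$ norm at most $\gamma+C\mu$. So, after the replacement, (F1) gives

$$
\|A\|_{L^{4m}}\le C\delta,\qquad\|B\|_{L^{4m}}\le C\tau\delta.
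$$

Let $J$ be the identity matrix with entry $(i,i)$ changed to $-1$. The map $(g,Z)\mapsto(-g,ZJ)$ preserves the law and conjugates every letter by $J$. It therefore changes the sign of $\bar w_{ij}$. Hence $\bar w_{ij}$ has mean zero given the remaining signs, and (F2) gives

$$
\|\bar w_{ij}\|_{L^{2q}}\le C\sqrt{\log p}\,\big(\|\nabla_Z\bar w_{ij}\|_{L^{2q}}+\|\nabla_g\bar w_{ij}\|_{L^{2q}}\big). \tag{11}
$$

We bound both gradients by the product rule, uniformly over unit directions.

*The gradient in $Z$.* In a direction $H$ with $\|H\|_F=1$, the derivative of $P(A^sNA^t)$ is $n^{-1}P\{A^s(H^\top Z+Z^\top H)A^t\}$. Bounding row by row,

$$
\|P(A^sH^\top ZA^t)\|_F\le\|A\|^s\max_l\|(ZA^t)_{\cdot,\mathcal N_l}\|.
$$

The other term is handled by transposition. By Lemma 7(b), differentiation replaces one factor of size $\epsilon$ by a factor of size $n^{-1/2}$. Thus

$$
\|\nabla_Z\bar w_{ij}\|_{L^{2q}}\le C^kn^{-1/2}\delta^{k-1}.
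$$

*The gradient in $g$.* In a unit direction, the derivative of $A$ is $\dot A=e_ih^\top+he_i^\top$, where $h$ is supported on the neighbors of $i$ and $\|h\|\le\theta_{\max}$. Hence $\|\dot A\|\le\theta_{\max}$, and likewise $\|\dot B\|\le\tau\theta_{\max}$.

The derivative of $P(A^sNA^t)$ has $s+t$ terms. Up to transposition, each has the form $P(A^{s_1}\dot AA^{s_2}NA^{s_3})$ with $s_1+s_2+s_3=s+t-1$. For any vectors $x,y$,

$$
\|P(xy^\top)\|_F\le\|x\|\max_l\|y_{\mathcal N_l}\|.
$$

Applying this to the two rank-one parts of $\dot A$ gives

$$
\|P(A^{s_1}\dot AA^{s_2}NA^{s_3})\|_F\le2\theta_{\max}\|A\|^{s_1}\max_l\|(A^{s_2}NA^{s_3})_{\mathcal N_i,\mathcal N_l}\|.
$$

By Lemma 7(a), the factor $\epsilon$ is retained. In every term, differentiation in $g$ therefore replaces one factor of size $\delta$ by $\theta_{\max}$. The gradient vanishes if $k=f$, and otherwise

$$
\|\nabla_g\bar w_{ij}\|_{L^{2q}}\le C^k\theta_{\max}\,\epsilon^f\tau^b\delta^{k-f-1}.
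$$

This is at most $C^k\theta_{\max}\tau\delta^{k-1}$ if $b\ge1$, and at most $C^k\theta_{\max}\epsilon^2\delta^{k-3}$ if $f\ge2$. Substituting both gradient bounds in (11) and using (10) finishes the proof. ∎

### D.6 Proof of Lemma 9

All constants $C$ and $O(\cdot)$ terms in this proof are independent of $M$ and $c_2$. By (F4), with probability at least $1-1/p$,

$$
\|S-\Sigma\|_{\max}\le C\sqrt{\log p/n}\le C\theta. \tag{12}
$$

For small $c_2$, we also have $n\ge2d$.

Let $U=\{u,v\}$, and let $z$ range over the $d$ common neighbors. Put $y_z=S_{Uz}$, and let $D(x)$ be $S_{UU}$ with its off-diagonal entry replaced by $x$. Define

$$
\Phi(x)=[D(x)^{-1}]_{uv}+\sum_z\frac{[D(x)^{-1}y_z]_u\,[D(x)^{-1}y_z]_v}{S_{zz}-y_z^\top D(x)^{-1}y_z}.
$$

We show that recovery forces $|\Phi(S_{uv})|\le C\theta$, and then that this inequality is unlikely.

Suppose that (12) holds and that $\widehat\Theta_\lambda$ has graph $G$. Then $\widehat\Theta_\lambda$ is block diagonal, and each block solves (1) for its own component.

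**Step 1: $\lambda\le C\theta$.** Let $\{i,j\}$ be the separate edge. If $\lambda\ge|S_{ij}|$, then $\operatorname{diag}(1/S_{ii},1/S_{jj})$ satisfies (2) for that component, and the edge is lost. Hence $\lambda<|S_{ij}|\le C\theta$.

**Step 2: the penalty is flat on the edges of $K_{2,d}$.** Restrict all matrices to this component. Write $K$ for the fitted block, $W=K^{-1}$ and $\Delta=K-\Theta$. Comparing the objective at $K$ and at $\Theta$ gives

$$
\tfrac18\|\Delta\|_F^2\le(\|S-\Sigma\|_{\max}+\lambda)\sum_{i,j}|\Delta_{ij}|\le C\theta\sqrt d\,\|\Delta\|_F.
$$

For small $c_2$, this implies $\|K\|<2$. So (2) holds, and $\|W-\Sigma\|_{\max}\le C\theta$.

The only neighbors of $z$ are $u$ and $v$. The nonzero part of row $z$ of $K$ is therefore row $z$ of the inverse of the submatrix of $W$ on $\{u,v,z\}$. The same is true for $\Theta$ and $\Sigma$. These $3\times3$ matrices are well conditioned, so $|K_e-\Theta_e|\le C\theta$ on every edge.

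Take $M$ to be a large multiple of $\nu$. Then $|K_e|\ge\nu\lambda$, so $W=S$ on the edges and on the diagonal.

**Step 3: $|\Phi(S_{uv})|\le C\theta$.** Block inversion gives

$$
K_{UU}=W_{UU}^{-1}+\sum_z\frac{K_{Uz}K_{zU}}{K_{zz}},\qquad K_{Uz}=-K_{zz}W_{UU}^{-1}y_z,\qquad\frac1{K_{zz}}=S_{zz}-y_z^\top W_{UU}^{-1}y_z.
$$

Thus $\Phi(W_{uv})=K_{uv}=0$. For $x$ between $S_{uv}$ and $W_{uv}$, the matrix $D(x)^{-1}$ is bounded and all denominators are bounded away from zero. Therefore

$$
|\Phi'(x)|\le C\Big(1+\sum_z\|y_z\|^2\Big)\le C(1+d\theta^2)\le C.
$$

Since $|W_{uv}-S_{uv}|\le\lambda\le C\theta$, the claim follows.

**Step 4: the distribution of $\Phi(S_{uv})$.** This quantity does not depend on $\lambda$. Condition on the columns $X_u,X_v$, and put $V=S_{UU}^{-1}$. We may assume that $S_{UU}$ satisfies (12). The Schur complement formula gives $[(\Sigma_{UU})^{-1}]_{uv}=-\omega$, so $V_{uv}=-\omega+O(\theta)$.

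Given $X_u$ and $X_v$, the columns $X_z$ follow independent Gaussian regressions with coefficients $\beta_z=A_{Uz}$ and unit noise variance. The least squares coefficients $\hat\beta_z=Vy_z$ and the residual variances $\hat s_z=S_{zz}-y_z^\top Vy_z$ are all independent, with

$$
\hat\beta_z\sim N(\beta_z,V/n),\qquad n\hat s_z\sim\chi^2_{n-2}.
$$

Since $\Phi(S_{uv})=V_{uv}+\sum_z\hat\beta_{zu}\hat\beta_{zv}/\hat s_z$, its conditional mean is

$$
V_{uv}+\frac n{n-4}\Big(\omega+\frac{dV_{uv}}n\Big)=-\omega\,\frac{d-4}{n-4}+O(\theta).
$$

Its conditional variance is at most $C\sum_z(\|\beta_z\|^2/n+1/n^2)\le C/n$. By Chebyshev's inequality and $n\theta^2\ge\frac12\log p$, with probability at least $1-C/\log p$,

$$
|\Phi(S_{uv})|\ge\frac{|\omega|d}{2n}-C\theta\ge\Big(\frac1{2c_2}-C\Big)\theta.
$$

For small enough $c_2$, this contradicts Step 3 for every $\lambda$. ∎
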